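# Exact Relational Probabilistic Inference in Open Universes: The Boundary of Decidability

Claude

*Autonomous unpublished manuscript*

## Abstract

Ge, Juba and Nilsson introduced a logic of expectation for real-valued relations on a countably infinite set of objects. Its knowledge bases consist of universally quantified polynomial constraints and linear bounds on moments. We determine how the decidability of exact inference in this logic depends on the number of variables inside a moment term. If every moment term has at most one variable, satisfiability is decidable, and the tightest bounds on a ground query are computable algebraic numbers or infinite. This holds for every arity, degree and quantifier rank, and the relations may be unbounded. With two variables, satisfiability is $\Sigma^1_1$-complete, so no effective refutation system is sound and complete. Explicit bounds on all relations lower this to $\Pi^0_1$-complete. Both lower bounds hold at quantifier rank two with a single expectation constraint. We prove no running-time bound for the decidable case.

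## 1 Introduction

Much of what an agent knows is general, numerical and uncertain. It may know how the positions or debts of any few objects constrain one another, and what to expect of each object, without having a list of the objects. Ge, Juba and Nilsson [2025] proposed a language for such knowledge and studied what bounded-degree sum-of-squares proofs can derive in it. We study the question that those proofs approximate: what does a knowledge base entail, and when can this be computed?

The answer depends on the *width* of the knowledge base, the largest number of variables in a single moment term. We assume throughout that coefficients are rational and that the moments mentioned by a knowledge base must be finite.

- **Width at most one is decidable** (Theorem 2). The logical constraints are unrestricted. Tight bounds on ground queries can be computed, also in the presence of certain independence assumptions.
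- **Width two is highly undecidable** (Theorem 3). Satisfiability is $\Sigma^1_1$-complete in general, and $\Pi^0_1$-complete when all relations are explicitly bounded.

The usual tools of lifted inference do not give the first result. A satisfiable knowledge base of width one may have no exchangeable model and no model with finitely many worlds. An unsatisfiable one may have a model on every finite set of names.

Our proofs draw on three lines of work. The first is Ramsey's [1930] decision procedure for universal sentences, for which we need a counterpart with real-valued relations. The second is convex analysis. We combine facial reduction [Borwein and Wolkowicz, 1981] with the weak-limit argument behind Fatou's lemma in several dimensions [Balder, 1984]. This replaces infinitely many moment conditions by a finite-dimensional certificate. The third is the use of a vanishing square to force a distribution, as in the theory of graph limits [Lovász and Szegedy, 2011].

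## 2 Related Work

**Probability logics.** Standard propositional logics of probability and expectation are decidable [Fagin et al., 1990; Halpern and Pucella, 2007]. Full first-order probability logic is highly undecidable [Abadi and Halpern, 1994]. Jung et al. [2014] recover decidable fragments through *monodicity*, which applies probabilities only to formulas with at most one free variable. Width one is the corresponding restriction here, and theirs is the closest precedent for Theorem 2. Their relations are Boolean.

**Ramsey arguments over the reals.** Cowles [1979] and Rapp [1985] study quantifiers asserting that a large homogeneous set of reals exists. Bergsträßer et al. [2024] eliminate infinite-clique quantifiers from linear arithmetic. Bukh and Matoušek [2014], building on Rosenthal's thesis, decide whether a semialgebraic predicate holds on arbitrarily long sequences of numbers. They represent such sequences as images of rapidly growing ones. Our Appendix A develops this idea for relations of any arity.

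**Undecidable density inequalities.** Hatami and Norine [2011] proved that linear inequalities between graph homomorphism densities are undecidable. Their result concerns terms with many variables. Theorem 3 uses two, and also determines the degree of undecidability without boundedness.

## 3 Background and Notation

### 3.1 Relational Logic of Expectation

**Language.** We use the language of Ge et al. [2025]. The names consist of finitely many constants and the *generic* names $\mathbb N=\{1,2,\dots\}$. Relations take real values. A *guard* $\Xi$ is a Boolean combination of equalities between variables and constants. We write $[n]=\{1,\dots,n\}$.

**Constraints.** A *logical constraint* is $\forall\,\Xi\supset p\ge0$ or $\forall\,\Xi\supset p=0$, where $p$ is a polynomial in relational terms. An *expectation constraint* is $\forall\,\Xi\supset\sum_\mu c_\mu e(\mu)\ge 0$, where the $\mu$ are monomials, possibly $1$. A knowledge base $\Delta$ is a finite set of constraints. Its *rank* is the largest number of variables in a constraint. Its *width* is the largest number of variables in a moment term $e(\mu)$. It is *explicitly compact* if, for some $U$, it contains $\forall\,U-R(\bar x)^2\ge0$ for every relation $R$.

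**Semantics.** A *world* assigns real numbers to all ground terms so that every ground logical constraint holds. A *model* is a probability distribution on worlds under which every ground expectation constraint holds and each monomial in it is integrable.

### 3.2 Limits of Grounding

**Example 1.** Take $\forall\,P(x)^2-P(x)=0$ and $\forall\,x\ne y\supset h_{xy}=0$, where $h_{xy}=P(x)+P(y)-1$. The rank is two, and there is a model on two names. On three names there is a refutation:
$$4\big(P(1)^2-P(1)\big)-(2P(1)-1)(h_{12}+h_{13}-h_{23})=-1 .$$
Theorem 4 of Ge et al. [2025], which is reused by Ge et al. [2026], asserts that as many generic names as the rank suffice. It therefore fails when guards compare variables. We do not use it.

**Example 2.** Consider a lottery with at most one winner, in which everyone expects to gain:
$$\forall\,P(x)\ge0,\qquad \forall\,x\neq y\supset P(x)P(y)=0,\qquad \forall\,e(P(x))\ge1 .$$
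Paying $2^i$ to name $i$ with probability $2^{-i}$ is a model. In every model the events $P(i)>0$ are disjoint and have positive probability. So no model is exchangeable or finitely supported.

Now add a budget, with $\forall\,W\ge P(x)$ and $e(W)\ge0$. Every finite grounding still has a model. The whole knowledge base has none, because $W\ge\sum_iP(i)$ cannot be integrable.

### 3.3 Eliminating Real-Valued Relations

A set is *semialgebraic* if it is first-order definable in the ordered field of reals. Real closed fields admit effective quantifier elimination [Tarski, 1951]. We also need to eliminate quantifiers over relations.

An *ordered specification* is a finite set of statements $\forall\bar x\;\Xi\supset\varphi$ with variables ranging over $\mathbb N$. The guard may use $<$ as well as $=$. The body $\varphi$ is a semialgebraic condition, with rational coefficients, on relational terms and real parameters $\alpha$.

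**Theorem 1.** *Given an ordered specification, one can compute a semialgebraic description of the set of $\alpha$ for which some real-valued relations on $\mathbb N$ satisfy it.*

Appendix A gives a complete proof.

## 4 Exact Reasoning in Open Universes

### 4.1 Centering Problems

A *centering problem* consists of finitely many logical constraints and a vector $y(x)$ of $d$ unary relations. The guards use only equality, and the bodies may be any semialgebraic conditions. Write $y_i$ for the value of $y$ at the generic name $i$. A *solution* is a distribution on worlds under which each $y_i$ is integrable and $\mathbb E\,y_i=0$.

Pulling a world back along an injection of the generic names gives another world. We use this fact repeatedly.

**Lemma 1.** *From a knowledge base $\Delta$ of width at most one, one can compute a centering problem that has a solution exactly when $\Delta$ is satisfiable. A countably supported solution gives a countably supported model.*

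*Proof.* Split each constraint according to which variables are bound to which constants. Every monomial in a ground expectation constraint mentions at most one generic name. List these monomials as a vector $v(x)$, including those with no generic name. Introduce a matching vector $m(x)$ of new unary and nullary relations, and a nullary $H\in\{0,1\}$. Require the following, for generic $x$.

- If $H=1$, the logical constraints of $\Delta$ hold and $y(x)=(1,v(x))$.
- If $H=0$, the expectation constraints hold with $m$ in place of $e(v)$, and $y(x)=-(1,m(x))$.

Given a model, mix it equally with the single world in which $H=0$ and $m(i)=\mathbb E\,v(i)$. This is a solution.

Conversely, a solution has $\Pr[H=1]=1/2$ and $\mathbb E[v(i)\mid H=1]=\mathbb E[m(i)\mid H=0]$. Linear inequalities survive averaging, so conditioning on $H=1$ gives a model. ∎

### 4.2 Certificates

Let $\pi$ be an orthogonal projection of $\mathbb R^d$, and let $\mathcal E$ be a linear subspace of $\mathbb R\times\mathbb R^d\times\mathbb R^d$. For a triple $f=(c,\lambda,\xi)$, a world $\omega$ and $u\in\mathbb R^d$, put
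$$f_i=c+\lambda\cdot y_i+\xi\cdot u,\qquad g_n=1+|u|+|y_1|+\dots+|y_n| .$$
A *marked world* is a pair $(\omega,u)$ such that a subsequence of $(\pi y_i)$ converges to $u$, and $f_i=0$ for all $f\in\mathcal E$ and all $i$. Marked worlds are closed under permutations of the generic names.

Call $f$ *nonnegative on average* if, for some $n\ge1$, every marked world has $f_1+\dots+f_n\ge0$. Call $\lambda$ *dominated* if, for some $n\ge 1$ and $B\ge 0$, every marked world has $\lambda\cdot y_{n+1}\le Bg_n$.

**Definition 1.** A *certificate* is a triple $(\pi,\mathcal E,\bar u)$ with $\pi\bar u=\bar u$ such that:

- (a) every $f\in\mathcal E$ has $c+\xi\cdot\bar u=0$;
- (b) if $f$ is nonnegative on average and $c+\xi\cdot\bar u\le0$, then $f\in\mathcal E$;
- (c) if $\lambda$ is dominated, then $\pi\lambda=\lambda$ and $\lambda\cdot\bar u\ge0$.

Informally, $\pi$ selects the directions in which $y_i$ stays bounded in $L^1$. The mark $u$ describes a typical distant name, and $\bar u$ is its mean. This mean need not vanish, because rare large values can make up the difference, as in Example 2.

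### 4.3 Soundness and Completeness

**Lemma 2.** *A centering problem with a solution has a certificate.*

*Proof.* Let $\pi$ project onto the subspace $\{\lambda:\sup_i\mathbb E|\lambda\cdot y_i|<\infty\}$. Worlds lie in a countable power of $\mathbb R$, and the joint laws of $(\omega,\pi y_j)$ are tight. Let $(\omega,u)$ be a weak limit along a subsequence. The law of $\omega$ is unchanged, and $u$ is integrable by Fatou's lemma.

We first show that $u$ is almost surely a subsequential limit of $(\pi y_i(\omega))$. Fix $n$ and define the continuous functions
$$h_N(\omega,v)=\min\Big(1,\min_{n\le i\le N}|v-\pi y_i|\Big).$$
They decrease to a function $h$ that is Lipschitz in $v$. For $j\ge n$ we have $h(\omega,\pi y_j)=0$. Hence for every $N$ and $r$, with the limit taken along the subsequence,
$$\mathbb E\,h(\omega,u)\le\lim_j\mathbb E\,h_N(\omega,\pi y_j)\le\mathbb E\sup_{|v|\le r}(h_N-h)+\sup_j\Pr[|\pi y_j|>r].$$
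The first term on the right tends to $0$ as $N\to\infty$, by Dini's theorem and bounded convergence. The second tends to $0$ as $r\to\infty$. So $u$ lies in the closure of every tail of $(\pi y_i)$, as claimed.

Let $\bar u=\mathbb E\,u$, and let $\mathcal E$ consist of the $f$ for which all $f_i$ vanish almost surely. Then $(\omega,u)$ is almost surely a marked world. Since $\mathbb E f_i=c+\xi\cdot\bar u$, condition (a) holds.

Under the hypothesis of (b), each sum of $f_i$ over $n$ distinct names is nonnegative and has mean at most $0$. All these sums therefore vanish almost surely. Comparing them shows that the $f_i$ are equal, and hence zero.

If $\lambda$ is dominated, then $\lambda\cdot y_j\le Bg_n$ for all $j>n$, and $g_n$ is integrable. As $\lambda\cdot y_j$ has mean zero, $\mathbb E|\lambda\cdot y_j|\le2B\,\mathbb E g_n$. Thus $\pi\lambda=\lambda$, and $\lambda\cdot y_j$ converges in law to $\lambda\cdot u$ along the subsequence. The positive parts are uniformly integrable. Fatou's lemma for the negative parts now gives $\lambda\cdot\bar u\ge0$. ∎

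**Lemma 3.** *A centering problem with a certificate has a countably supported solution.*

*Proof.* In this proof, a *measure* is a finite list of marked worlds with nonnegative weights. Put
$$\phi_n=(1,y_1,\dots,y_n,u),\qquad b_n=(1,0,\dots,0,\bar u).$$
Let $C_n$ be the convex cone of all integrals of $\phi_n$ against measures.

*Step 1: $b_n$ lies in the relative interior of $C_n$.* Otherwise, proper separation of convex sets gives a linear functional $\psi$ with $\psi\ge0$ on $C_n$ and $\psi(b_n)\le0$ that does not vanish on all of $C_n\cup\{b_n\}$. Average $\psi$ over the permutations of $[n]$. On marked worlds the average has the form $(f_1+\dots+f_n)/n$, with $c+\xi\cdot\bar u=\psi(b_n)$.

By (b), $f\in\mathcal E$, and then $\psi(b_n)=0$ by (a). The average vanishes on $C_n$ and each of its terms is nonnegative there. So $\psi$ vanishes on $C_n$ too, a contradiction.

*Step 2: rare worlds can supply any vector $v$ with $\pi v=-\bar u$.* We claim that for all $n\ge1$ and $\varepsilon>0$ there is a measure $Q$ with
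$$\int g_n\,dQ<\varepsilon,\qquad\Big|\int y_{n+1}\,dQ-v\Big|<\varepsilon. \tag{1}$$
The vectors $\int y_{n+1}\,dQ$ subject to the first inequality form a convex set $Z$ containing $0$. If $v\notin\overline Z$, some $\lambda$ has $\lambda\cdot v>\sup_{z\in Z}\lambda\cdot z\ge0$. Applying this to single marked worlds of weight $\varepsilon/(2g_n)$ shows that $\lambda$ is dominated. Then (c) gives $\lambda\cdot v=-\lambda\cdot\bar u\le0$, a contradiction.

*Step 3: centering one more name.* By Step 1 there is a measure $P_1$ with $\int\phi_1\,dP_1=b_1$. Suppose that $\int\phi_n\,dP_n=b_n$.

Step 1 gives a simplex in $C_{n+1}$ that is a neighborhood of $b_{n+1}$ in $\operatorname{span}C_{n+1}$. Fixing measures for its vertices, we get $\rho,G>0$ with the following property. Every point of that span within distance $\rho$ of $b_{n+1}$ equals $\int\phi_{n+1}\,dP'$ for a measure $P'$ with $\int g_n\,dP'\le G$. Choose $0<\eta<1$ and $0<\varepsilon<\eta\rho/3$ such that
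$$\eta\int g_n\,dP_n+\eta G+\varepsilon\le2^{-n}. \tag{2}$$

In each marked world of $P_n$, exchange the name $n+1$ with a later name so that $|\pi y_{n+1}-u|<\varepsilon$. This changes neither $\phi_n$ nor $g_n$. Apply (1) with
$$v=-\bar u-(\mathrm{id}-\pi)\int y_{n+1}\,dP_n .$$
Then $\int\phi_{n+1}\,d(P_n+Q)=b_{n+1}+z$, where $|z|\le3\varepsilon$ and $z\in\operatorname{span}C_{n+1}$. Choose $P'$ as above with integral $b_{n+1}-(1-\eta)z/\eta$, and set
$$P_{n+1}=(1-\eta)(P_n+Q)+\eta P' .$$
Its integral is exactly $b_{n+1}$.

*Step 4: the limit.* Keep list entries distinct, so that each stage only appends entries and changes weights. The first $n$ names of an entry of $P_n$ are never moved again. Each entry $a$ therefore converges to a pullback along an injection, which is a world $\omega_a$.

Let $w_a^n$ be the weight of $a$ in $P_n$, taken to be $0$ before it appears. By (2), for $n\ge i$,
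$$\sum_a|w_a^{n+1}-w_a^n|\,\big(1+|y_i(\omega_a)|\big)\le2^{-n}.$$
So the weights converge in each of these weighted $\ell^1$ norms. The limit is a probability distribution under which each $y_i$ is integrable and has mean zero. ∎

### 4.4 Decidability at Width One

**Theorem 2.** *Satisfiability is decidable for knowledge bases of width at most one, and every satisfiable one has a countably supported model. If the coefficients are rational polynomials in real parameters $\alpha$, then the set of $\alpha$ for which the knowledge base is satisfiable is semialgebraic, and a description of it is computable.*

*Proof.* By Lemmas 1–3 and Tarski's theorem, it suffices to compute semialgebraic descriptions of "nonnegative on average" and "dominated". The parameters are $\alpha$, $f$, $\pi$, and a matrix whose columns span $\mathcal E$.

For $B\ge0$, consider two conditions on names $j,i$ in a marked world:
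$$\theta_1(B,j,i):\ B\max(f_i,0)<-f_j,\qquad \theta_2(B,j,i):\ \lambda\cdot y_j>B(1+|u|+|y_i|).$$
Both get stronger as $B$ grows. For $\theta\in\{\theta_1,\theta_2\}$, let $(*_\theta)$ be the statement that for every $n\geq 1$, some marked world satisfies $\theta(n,n+1,i)$ for all $i\le n$.

The triple $f$ fails to be nonnegative on average exactly when $(*_{\theta_1})$ holds. Indeed, a witness for $n$ has $f_{n+1}<0$ and $f_1+\dots+f_{n+1}<0$. Conversely, take a marked world with $f_1+\dots+f_N<0$ for $N=n^2+n$, and sort these values increasingly. Then $f_1<0$. If $f_{n+1}\ge-f_1/n$, the sum would be at least $nf_1-n^2f_1/n=0$. So the first $n+1$ names give a witness after relabeling.

Likewise, $\lambda$ fails to be dominated exactly when $(*_{\theta_2})$ holds. One direction is immediate. For the other, a witness for $N\ge\max(n,nB)$ violates $\lambda\cdot y_{n+1}\le Bg_n$ after relabeling.

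Finally, we express $(*_\theta)$ by an ordered specification. Give every relation an extra argument $j$, which selects a world. Absorb constants into the relation symbols, and add unary relations $u(j)$ and $B(j)$. Require:

- world $j$ satisfies the logical constraints, and satisfies the equations in $\mathcal E$ with mark $u(j)$;
- $B(j)\ge0$, and $B(j')\ge B(j)+1$ for $j<j'$;
- $\theta(B(j),j,i)$ holds in world $j$ for $i<j$;
- $|\pi y_{i'}-u(j)|\le\frac12|\pi y_i-u(j)|$ holds in world $j$ for $j<i<i'$.

In any solution, world $n+1$ is a witness for $n$. Conversely, in a witness for $n$ we may delete names above $n+1$ until the last requirement holds. Taking $B(j)=j-1$, and any such thinned marked world for $j=1$, gives a solution. Theorem 1 now supplies the descriptions. ∎

**Corollary 1.** *Let $\Delta$ have width at most one, and let $q$ be a rational polynomial in ground terms. The set of finite values of $\mathbb E\,q$ over models of $\Delta$ is a computable semialgebraic set, so its infimum and supremum are algebraic or infinite. This remains true if the coefficients of expectation constraints may be polynomials in moment terms without variables.*

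*Proof.* Declare the names in $q$ to be constants, and add $Q=q$ and $e(Q)=\alpha_0$. Replace each moment term $e(\mu)$ occurring in a coefficient by a parameter $\alpha_\mu$, and add $e(\mu)=\alpha_\mu$. Apply Theorem 2 and project onto $\alpha_0$. ∎

For example, one may assert $\forall\,e(P(x)R)=e(R)\,e(P(x))$. For Boolean relations, this says that each $P(x)$ is independent of the ground event $R$.

### 4.5 Undecidability at Width Two

We use two classical problems about a finite set of tiles with horizontal and vertical compatibility relations. Whether the tiles cover the quadrant is $\Pi^0_1$-complete [Berger, 1966]. Whether they do so with a designated tile $t_0$ occurring infinitely often in the first row is $\Sigma^1_1$-complete [Harel, 1985].

**Theorem 3.** *Satisfiability is $\Sigma^1_1$-complete. For explicitly compact knowledge bases it is $\Pi^0_1$-complete. Both lower bounds hold at rank two with one expectation constraint, and the first needs only one unbounded relation, which is unary.*

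*Proof.* *Upper bounds.* A distribution on a countable power of $\mathbb R$ can be coded by a real, and being a model is an arithmetical condition on the code. This gives membership in $\Sigma^1_1$.

In the explicitly compact case, weak compactness shows that a model exists if every finite grounding has one. A finite grounding with $r$ moment terms needs at most $r+1$ worlds, by Carathéodory's theorem. Its satisfiability is therefore decidable by Tarski's theorem. This gives membership in $\Pi^0_1$.

*Forcing a grid.* Take unary relations $X,Y$ with values in $[0,1]$. Require
$$\forall\ (X(x)-X(y))^2\,(X(x)-2X(y))\,(2X(x)-X(y))\ge0, \tag{3}$$
and the same for $Y$. Thus distinct values differ by a factor of at least two.

Let $F_{a,b}\in L^2([0,1]^2)$ be the indicator of $[0,a]\times[0,b]$, and put
$$\nu_{a,b}=F_{a,b}-\tfrac13\big(F_{1,1}+F_{a/2,b}+F_{a,b/2}\big),\qquad \nu_x=\nu_{X(x),Y(x)} .$$
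We have $\langle F_{a,b},F_{a',b'}\rangle=\min(a,a')\min(b,b')$. The value $M=\min(a,a')$ is defined by $M\le a$, $M\le a'$ and $(M-a)(M-a')=0$. So bounded auxiliary binary relations let us define $Z(x,y)=\langle\nu_x,\nu_y\rangle$. The only expectation constraint is
$$\forall\,x\ne y\supset e(Z(x,y))\le0. \tag{4}$$

Since $\|\nu_x\|\le1$, every model has $\mathbb E\|\frac1n\sum_{i\le n}\nu_i\|^2\le1/n$. These averages therefore tend to $0$ almost surely along the squares $n$. Fix a world where they do. Let $m$ be a weak limit point of the corresponding empirical distributions of $(X(i),Y(i))$.

The map $(a,b)\mapsto\nu_{a,b}$ is continuous, so $\int\nu\,dm=0$. Consider the Markov chain that resets to $(1,1)$, halves the first coordinate, or halves the second, each with probability $1/3$. The last equation says that $m$ and its image under one step agree on almost every rectangle $[s,1]\times[t,1]$. Hence they agree on $(0,1]^2$.

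By induction, every *grid point* $(2^{-k},2^{-l})$ with $k,l\ge0$ is an atom of $m$. It therefore lies in the closure of the set of pairs $(X(i),Y(i))$. By (3), it equals one of these pairs.

*Tiling the grid.* Add Boolean unary relations $T_t$, one for each tile, with sum $1$. Put
$$A(x,y)=(2X(y)-X(x))^2+(Y(y)-Y(x))^2-\tfrac14X(x)^2Y(x)^2 .$$
On grid points, $A(x,y)<0$ exactly when $y$ is the horizontal successor of $x$. Require $T_t(x)T_{t'}(y)A(x,y)\ge0$ for each horizontally incompatible pair $t,t'$. Add the analogous vertical constraints. Choosing one name at each grid point turns the world above into a tiling.

Conversely, suppose a tiling is given. Draw the pairs $(X(i),Y(i))$ independently from the stationary law of the chain, which is supported on the grid, and read off the tiles. Then $\mathbb E\,\nu_i=0$, so (4) holds by independence. All relations so far are bounded, which proves $\Pi^0_1$-hardness.

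*Recurrence.* Add a unary relation $G\ge0$ and require
$$A(x,y)\ge0\quad\text{or}\quad Y(x)\le\tfrac12\quad\text{or}\quad T_{t_0}(x)\ge1\quad\text{or}\quad G(y)\le G(x)-1 .$$
A disjunction of inequalities $p_j\ge0$ is expressed by Boolean binary relations $S_j$ with $\sum_jS_j=1$ and $S_jp_j\ge0$.

Along the first row, $G$ drops by at least one after each tile other than $t_0$. So $t_0$ must recur. If it does recur, let $G$ be the distance to its next occurrence on the first row, and $0$ elsewhere. This proves $\Sigma^1_1$-hardness. ∎

### 4.6 Discussion of Tractability

The algorithm behind Theorem 1 is a proof search that is guaranteed to halt. We obtain no explicit bound on its running time.

Theorem 3 limits every method of inference at width two. Without explicit compactness, the unsatisfiable knowledge bases are not recursively enumerable, so no effective extension of sum-of-squares is both sound and complete. With explicit compactness, an inconsistency always appears in some finite grounding. However, no computable function of the knowledge base bounds the number of names needed.

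## 5 Comparison to Other Models

| Width | Explicitly compact | Unrestricted |
|---|---|---|
| At most one | Decidable | Decidable |
| Two or more | $\Pi^0_1$-complete | $\Sigma^1_1$-complete |

*Table 1: Exact satisfiability in an open universe.*

**Weighted model counting.** Over finite domains, the Boolean two-variable fragment is tractable in the domain size [Van den Broeck et al., 2014]. Our boundary lies elsewhere. Logical constraints may have any number of variables, while a second variable inside an expectation already causes undecidability.

**Monodic probability logic.** The fragments of Jung et al. [2014] can include existential quantifiers, which our language lacks. In their setting, objects fall into finitely many types relative to a formula. Real-valued relations give a continuum of types, and unbounded values let events of vanishing probability carry a fixed expectation. Definition 1 accounts for both effects.

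## 6 Future Work and Conclusion

Exact inference in the relational logic of expectation is decidable at width one and undecidable from width two onward. Boundedness does not move this boundary, but it determines whether complete refutation is possible beyond it. The complexity of the decidable fragment remains open. It would also be useful to know when bounded-degree sum-of-squares proofs can establish that no certificate exists.

## Appendix A: Proof of Theorem 1

Split each relation according to the order and equality pattern of its arguments. The specification then has finitely many symbols $a^j$, of arities $n_j$, with one unknown $a^j_I$ for each $n_j$-subset $I\subset\mathbb N$. It requires a single quantifier-free formula $\Phi\big(\alpha,(a^j_I)_{I\subseteq[k]}\big)$ to hold on every $k$-subset of $\mathbb N$, read in increasing order.

We show that any solution can be replaced by semialgebraic functions of rapidly growing numbers. The framework comes from Ehrenfeucht and Mostowski [1956]. Tameness and standard parts follow van den Dries and Lewenberg [1995].

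### A.1 Systems and Levels

In an ordered field, write $x\asymp y$ if $|x|\le n|y|$ and $|y|\le n|x|$ for some positive integer $n$. For $x\ne0$ put $\|x\|=\max(2,|x|,1/|x|)$. The *level* of $x$ is at most that of $y$ if $\|x\|\le\|y\|^n$ for some $n$. If one factor of a product has strictly higher level than all the others, it determines the level of the product, and whether the product is infinite or infinitesimal.

We use the following standard fact.

**(D)** *Let $R$ be a subfield of a real closed field, and let $x$ be a tuple of positive elements. Suppose $ux^\kappa\not\asymp1$ for all $u\in R$ and all integer vectors $\kappa\ne0$. Then every nonzero $w$ algebraic over $R(x)$ satisfies $w^n\asymp ux^\kappa$ for some $n\ge1$, $u\in R$ and $\kappa$.*

Indeed, each nonzero polynomial in $x$ is $\asymp$ its largest term. In an algebraic equation for $w$, the largest term must be $\asymp$ another term.

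A *system* $K$ is a functor from finite linear orders and their embeddings to real closed fields. We extend it to infinite orders by direct limits, and regard $K(Y)$ as a subfield of $K(X)$ when $Y\subseteq X$. For $a\in K([n])$ and an $n$-subset $I\subseteq X$, the *translate* $a_I\in K(X)$ is the image of $a$ under $[n]\cong I$.

The system is *tame* if, for each finite $X$ with last element $p$ and each $x\in K(X)$, one of the following holds:

- $x$ is within distance $1$ of an element of $K(X\setminus\{p\})$;
- for every finite $Y\supseteq X$, $|x|$ exceeds every element of $K(Y_{<p})$.

A *realization* is a tame system together with $\alpha$ in $K(\emptyset)$ and elements $a^j\in K([n_j])$ whose translates satisfy $\Phi$.

**Lemma 4.** *A real solution gives a realization with $K(\emptyset)=\mathbb R$ and the same $\alpha$.*

*Proof.* Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. Let $K([n])$ consist of the functions $\mathbb N^n\to\mathbb R$, modulo the ultrafilter "for $\mathcal U$-most $i_1$, …, for $\mathcal U$-most $i_n$". Embeddings act by adding unused arguments. Most tuples are increasing, so the solution gives elements satisfying $\Phi$.

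For tameness, take the $\mathcal U$-limit of a function in its last argument. It is either finite for most values of the earlier arguments or infinite for most. These cases give the two alternatives. ∎

Fix a realization and put $F=K(\emptyset)$. Let $T(X)$ be the set of levels of $K(X)$ that are not levels of $F$. For finite $X$ and $\ell\in T(X)$, let $\operatorname{top}\ell$ be the least $p$ such that $\ell$ is a level of $K(X_{\le p})$. By tameness, $\ell$ exceeds all levels of $K(Y_{<p})$ for every $Y\supseteq X$. Hence $\operatorname{top}$ commutes with embeddings, $\ell$ exceeds the levels of $F$, and
$$\operatorname{top}\ell<\operatorname{top}\ell'\ \Longrightarrow\ \ell<\ell'. \tag{5}$$

Let $S(X)$ be the real closure of $F(s_\ell:\ell\in T(X))$. Here each indeterminate $s_\ell$ exceeds the field generated by $F$ and the $s_{\ell'}$ with $\ell'<\ell$. This defines a system $S$. By (D), we may identify its levels with those of $K$, giving $s_\ell$ the level $\ell$.

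### A.2 Approximation

A *frame* is a map of the form $\beta X=A+X\times B+C$. Here $A,B,C$ are finite orders with $B\neq\emptyset$, the sign $+$ is concatenation, and the product is lexicographic. Frames are closed under composition. Write $K^\beta(X)=K(\beta X)$. A *refinement* $\beta\to\beta'$ is a family of order embeddings $\beta X\to\beta'X$ that commutes with embeddings of $X$. All subsystems below contain $F$.

A *family* in a system is a finite list of elements, each belonging to the field at some $[n]$. A *test* is a polynomial over $F$ in their translates within some $[k]$. Two families *agree* on a test if its two values are both zero, or have the same sign and level. Levels are compared through the relevant refinement.

A subsystem $M\subseteq K^\beta$ is *approximable* if the following holds. For every family in $M$ and every finite set of tests, there are a refinement $\beta\to\beta'$ and a family in $S^{\beta'}$ that agrees with it on those tests.

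The constant system $F$ is approximable. If $M$ is approximable, then so is $M^\gamma\subseteq K^{\beta\gamma}$ for each frame $\gamma$. To see this, read a family and its tests in $M^\gamma$ as a family and tests in $M$, and use the refinement $\beta\gamma\to\beta'\gamma$.

For $t\in K^\beta([m])$, let $M\langle t\rangle(X)$ be the real closure of the field generated by $M(X)$ and the translates of $t$ in $X$.

**Lemma 5.** *If $M\subseteq K^\beta$ is approximable, then so is $E=M\langle t\rangle$.*

*Proof.* We use induction on $m$, simultaneously for all $\beta$ and $M$.

*Step 1: blocks.* Let $\Omega=(\{-\infty\}\cup\mathbb Q\cup\{\infty\})\times\mathbb Q$, ordered lexicographically. Its fibers over the first coordinate are *blocks*, and those over $\mathbb Q$ are *inner* blocks. Identify $i\in\mathbb Q$ with $(i,0)$. Call an $m$-subset $J\subset\Omega$ *degenerate* if it meets fewer than $m$ inner blocks. For $Y\subseteq\Omega$, let $L(Y)$ be the real closed field generated by $M(Y)$ and the $t_J$ with $J\subseteq Y$ degenerate.

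For finite $D\subset\mathbb Q$ containing $0$, consider the frame $\gamma X=(\{-\infty\}+X+\{\infty\})\times D$. The system $L_\gamma(X)=L(\gamma X)$ is generated over $M^\gamma$ by finitely many elements of arity less than $m$. By induction, $L_\gamma$ is approximable. When $m=0$, it is simply $M^\gamma$.

For an $m$-subset $I\subset\mathbb Q$, let $\Omega_I$ be the union of the blocks over $I\cup\{\pm\infty\}$, and put $L_I=L(\Omega_I)$. Compare $m$-subsets coordinatewise as increasing tuples. Let $N_I^\downarrow$ be the real closed field generated by $L(\Omega)$ and the $t_{I'}$ with $I'\subset\mathbb Q$ and $I'\not\ge I$. Define $N_I^\uparrow$ in the same way, using $I'\not\le I$.

Every finite $Y\subset\Omega$ has a *downward collapse*. This is an order embedding $g:Y\to\Omega_I$ that fixes $Y\cap\Omega_I$ and sends each other point into the nearest block of $\Omega_I$ below it. It keeps degenerate sets degenerate, and it makes $I'$ degenerate unless $I'\ge I$. So any given $u\in N_I^\downarrow$ has $gu\in L_I$, provided $Y$ contains the indices needed to generate $u$. *Upward collapses* do the same for $N_I^\uparrow$.

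*Step 2: one direction gives no better approximations.* Let $\delta(x,u)=|x-u|$. Alternatively, restrict to positive elements and let $\delta(x,u)=\max(x/u,u/x)$. For each $x\in E(\Omega_I)$, we claim that at least one $N\in\{N_I^\downarrow,N_I^\uparrow\}$ satisfies
$$\forall u\in N\ \ \exists c\in L_I:\quad\delta(x,c)\le\delta(x,u). \tag{6}$$

Suppose instead that $u\in N_I^\downarrow$ and $u'\in N_I^\uparrow$ are both strictly closer to $x$ than every element of $L_I$ is. Put $r=\delta(x,u)$ and $r'=\delta(x,u')$. Take a finite $Y$ containing all indices needed for $x,u,u'$, with downward and upward collapses $g$ and $h$. Both fix $x$, so
$$r'<gr\qquad\text{and}\qquad r<hr'.$$
Define $\varphi:gY\cup Y\to Y\cup hY$ by $\varphi(gy)=y$ and $\varphi(y)=hy$. This map fixes $Y\cap\Omega_I$. For the points $G$ of $Y$ in one gap of $\Omega_I$, it sends the consecutive runs $gG<G$ to the consecutive runs $G<hG$. So it preserves order. Applying it to $r'<gr$ gives $hr'<r$, a contradiction.

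*Step 3: cases.* Take $I=[m]$, so that $t=t_I$. Automorphisms of $\mathbb Q$ carry each conclusion below to every other $I$, with the same direction in (6). If $t\in L_I$, every family in $E$ lies in some $L_\gamma$, and we are done. Otherwise there are three cases.

**Case 1.** Every $t-c$ with $c\in L_I$ is $\asymp$ an element $b$ of $L_I$.

Among the points $c+jb/n$ there are $c^-<t<c^+$ with $c^+-c^-\le|t-c|/2$. Apply the additive form of (6) to $t$. For each $u\in N$ we obtain such an interval with $u\notin[c^-,c^+]$ and $t-u\asymp c^+-u$.

Let $R$ be real closed with $L_I\subseteq R\subseteq N$. Polynomials over $R$ factor into constants and terms $t-u$ or $(t-u)^2+w^2$. Each of these is $\asymp$ an element of $R$. Comparing terms of an algebraic equation, as in (D), shows that the real closure of $R(t)$ has no new levels.

In the remaining cases, some $x=|t-c_0|$ with $c_0\in L_I$ is $\asymp$ no element of $L_I$.

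**Case 2.** For every positive $b\in L_I$, the level of $x/b$ is that of some $w>2$ in $L_I$.

Use the multiplicative $\delta$, and note that $\delta(x,b)$ is infinite. Among the points $bw^{j/n}$ there are $b^-<x<b^+$ with $b^+/b^-\le\delta(x,b)^{1/2}$. Apply (6) to $x$. For each positive $u\in N$ we obtain such an interval with $u\notin[b^-,b^+]$. Moreover, $\delta(x,u)$ is infinite and has the same level as $b^+/u$.

Let $R$ be real closed with $L_I\subseteq R\subseteq N$. By (D), every level in the real closure of $R(x)$ is a level of $R$ or the level of some $x/u$ with $u\in R$. So again there are no new levels.

**Case 3.** For some positive $b\in L_I$, the level of $s=\max(x/b,b/x)$ is not a level of $L_I$.

This level is not a level of $N_I^\downarrow$ either. Otherwise a downward collapse fixing $s$ would move a witness into $L_I$. Of two distinct $m$-sets, one is not $\ge$ the other. Hence the translates $s_I$ have pairwise distinct levels, none of which is a level of $L(\Omega)$.

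Now fix a family in $E$ and finitely many tests on $[k]$. Write its members as $h_j\big(p^j,(t_I)_{I\subseteq[n_j]}\big)$, where $p^j$ is a tuple from $M([n_j])$ and $h_j$ is a semialgebraic function over $\mathbb Q$.

*Step 4: Cases 1 and 2.* List the $m$-subsets of $[k]$ in a linear extension of the coordinatewise order, reversed if the direction is $\uparrow$. The translates listed before $t_I$ then lie in the chosen field $N_I$. So adjoining the $t_I$ in turn to $L(\Omega)$ adds no levels.

Each nonzero test value $w$ therefore satisfies $\|w\|\le\|w_0\|^n$ and $\|w_0\|\le\|w\|^n$ for some $w_0\in L(\Omega)$ and some $n$. These inequalities and the signs of the tests define a semialgebraic set $U$ over $L(\Omega)$ that contains $(t_I)_I$.

We claim that $U$ contains a product of intervals around the $t_I$, with endpoints in the respective fields $L_I$. For the last $I$, the fiber of $U$ over the earlier translates has finitely many boundary points, all in $N_I$. By Step 3, some interval around $t_I$ with endpoints in $L_I$ avoids them, and so lies in the fiber. That the fiber contains this interval is a semialgebraic condition over $L(\Omega)$ on the earlier translates. The claim follows by induction.

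Transport these intervals to $[m]$ and intersect them. The intersection contains $t$, so it also contains some $c\in L_{[m]}$. Then $(c_I)_I\in U$. Replacing $t$ by $c$ in the expressions $h_j$ gives a family in some $L_\gamma$ that agrees with the original on all tests. Since $L_\gamma$ is approximable, we are done.

*Step 5: Case 3.* We have $t=c_0\pm bs^{\pm1}$. For a suitable $\gamma$, each family member is therefore a semialgebraic function of translates of $s$ and a tuple from $L_\gamma([n_j])$.

By (D), each nonzero test value $w$ satisfies $1/B\le|w^n/(us^\kappa)|\le B$ for some $u\in L_\gamma([k])$ and positive integers $n,B$. Here $s^\kappa$ is a monomial, with integer exponents, in the $s_I$ for $I\subseteq[k]$. By quantifier elimination, these bounds and the signs of the tests follow from the signs of finitely many polynomials $\sum_\kappa p_\kappa s^\kappa$. Their coefficients $p_\kappa$ are polynomials over $F$ in the elements $u$ and the translates of the tuples.

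Apply approximability of $L_\gamma$ to the family consisting of the tuples, the elements $u$, and the ratios $q=p_\kappa/p_{\kappa'}$ of nonzero coefficients. Use the tests
$$u,\qquad p_\kappa,\qquad q,\qquad q^2-1,\qquad qp_{\kappa'}-p_\kappa .$$
In the resulting system $S^{\beta'}$, replace $s$ by $s_\ell$, where $\ell$ is the level of $s$.

The ratio $qs^{\kappa-\kappa'}$ of two terms has a unique factor of highest level. The replacement preserves the level of each factor, and whether it is infinite or infinitesimal. So each polynomial keeps its dominant term and its sign. The tests therefore keep their signs and the bounds above. Since $us^\kappa$ keeps its level, the tests keep their levels as well. ∎

### A.3 Finite Descriptions

A *scheme* $\sigma$ consists of:

1. finitely many symbols $r$, each with an arity;
2. a total preorder on the terms $r_J$, for $J\subset\mathbb N$ of the right size;
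3. semialgebraic functions $h_j$ over $\mathbb Q$, which propose the solution $a^j_I=h_j\big(u,(r_J)_{J\subseteq I}\big)$ for a tuple of parameters $u$.

The comparison of $r_J$ with $r'_{J'}$ must depend only on the symbols and the relative order of $J$ and $J'$. We also require $r_J\prec r'_{J'}$ whenever $\max J<\max J'$, with $\max\emptyset=0$. The preorder is a finite table whose axioms involve at most three terms at a time. So schemes can be effectively enumerated.

Give the equivalence classes of terms on $[k]$ the variables $z_1,\dots,z_q$, in increasing order. Substituting the proposed solution into $\Phi$ gives a formula $\Psi(\alpha,u,z)$. Write $\forall^\infty$ for "for all sufficiently large", and put
$$V_\sigma(\alpha):\qquad\exists u\ \forall^\infty z_1\cdots\forall^\infty z_q\ \Psi .$$

**Lemma 6.** *If $V_\sigma(\alpha)$ holds in $\mathbb R$, the specification has a real solution.*

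*Proof.* Fix $u$. Choose reals $\rho_1,\rho_2,\dots$ in turn, so that for each $j\le q$, every subsequence of length $j$ satisfies $\forall^\infty z_{j+1}\cdots\forall^\infty z_q\,\Psi$. Each choice has to exceed only finitely many thresholds. Every term $r_J$ has finitely many predecessors, so we may assign $\rho_i$ to the $i$-th equivalence class. Then $\Phi$ holds on every $k$-subset. ∎

**Lemma 7.** *In every realization, $V_\sigma(\alpha)$ holds in $F$ for some scheme $\sigma$.*

*Proof.* By Lemma 5, the subsystem generated over $F$ by the $a^j$ is approximable. Use as tests the $a^j$ themselves and the polynomials in $\Phi$. We obtain an agreeing family $\hat a^j$ in some $S^\beta$, with $\beta X=A+X\times B+C$. The refinement $X\to\beta X$ lands in $X\times B$, since otherwise it would identify the two points of $[2]$. So no test value has a level whose top lies in $C$.

Let $S'(X)\subseteq S(\beta X)$ be the real closed field generated by $F$ and the $s_\ell$ with $\operatorname{top}\ell\notin C$. By (5), the omitted generators are successively infinite over $S'(X)$. The convex hull of $S'(X)$ in $S(\beta X)$ therefore has residue field $S'(X)$. This is clear for rational functions of those generators, and passing to the real closure changes the residue field only by an ordered algebraic extension.

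Let $\operatorname{st}$ be the resulting ring homomorphism from this convex hull onto $S'(X)$. The difference $x-\operatorname{st}x$ is zero or an infinitesimal whose level has its top in $C$. So $\operatorname{st}$ commutes with embeddings. It is defined on the $\hat a^j$ and preserves the signs of the tests. Hence the elements $\operatorname{st}\hat a^j$ satisfy $\Phi$.

Each $\operatorname{st}\hat a^j$ is a semialgebraic function of finitely many elements of $F$ and finitely many $s_\ell$. If $\operatorname{top}\ell\in\{i\}\times B$, then $\ell$ comes from $T(\beta[i])$, and we make it a symbol of arity $i$. If $\operatorname{top}\ell\in A$, we make it a symbol of arity $0$. Order the translates of these symbols as levels. By (5), this is a scheme. Each $s_\ell$ is infinite over $F$ and the smaller generators, so $V_\sigma(\alpha)$ holds in $F$. ∎

*Proof of Theorem 1.* Realizations are the models of a computably axiomatized first-order theory $\Theta$. It has a sort for each $K([n])$, a function symbol for each embedding, constants for $\alpha$ and the $a^j$, and a tameness axiom for each pair $X\subseteq Y$.

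By Lemma 7, every model of $\Theta$ satisfies some $V_\sigma(\alpha)$ in the sort $K(\emptyset)$. By the compactness and completeness theorems, $\Theta$ proves a finite disjunction $V_{\sigma_1}\vee\dots\vee V_{\sigma_n}$. Search through proofs until one is found.

If a real $\alpha$ admits a solution, it satisfies this disjunction by Lemma 4. If it satisfies the disjunction, it admits a solution by Lemma 6. ∎
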